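\documentclass[11pt]{amsart}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amssymb, url, hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}

\newcommand{\CF}{\mathrm{CF}}
\newcommand{\LT}{\mathrm{LT}}
\newcommand{\biring}{\mathbb{F}_2[x_1,\dots,x_n]}

\title{Canonical Forms and Gr\"obner Bases: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A neural code lists the sets of neurons that fire together, and its neural ideal stores this list algebraically. The minimal pseudo-monomials of the ideal make up its canonical form. Garcia, Garc\'{\i}a Puente, Kruse, Liu, Miyata, Petersen, Phillipson, and Shiu showed that a canonical form that is a Gr\"obner basis for one monomial ordering must equal the universal Gr\"obner basis. Their proof goes through a theory of hypercubes in the Boolean lattice. We give a half-page proof of the same theorem that uses only the division algorithm and the value of a polynomial at one point. The argument also shows, for an arbitrary code, how to read the whole canonical form from a universal Gr\"obner basis.

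\smallskip
\noindent {\bf Keywords:} neural ideal, canonical form, pseudo-monomial, universal Gr\"obner basis

\smallskip
\noindent {\bf MSC classes:} 13P10 (Primary), 13P25, 92C20 (Secondary)
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many neurons respond only to stimuli in a particular region, their receptive field. A firing pattern that never occurs is therefore informative: it may say that two fields are disjoint, or that one is covered by others. Curto, Itskov, Veliz-Cuba, and Youngs \cite{neural_ring} collected the missing patterns in a polynomial ideal, the {\em neural ideal}, and singled out the minimal ones as its {\em canonical form}.

Garcia {\em et al.}\ \cite{GB-neural} compared the canonical form with the Gr\"obner bases of the same ideal. Their main theorem says that once the canonical form is a Gr\"obner basis for some monomial ordering, it is the universal Gr\"obner basis. Two things have to be shown:
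\begin{enumerate}
\item The canonical form stays a Gr\"obner basis when the ordering is changed.
\item None of its elements is redundant in that basis.
\end{enumerate}
Statement (1) is now understood as a property of polynomials in which one term is a multiple of all the others; see Dimitrova, He, Robbiano, and Stigler \cite[Lemma 3.2]{small-fans} and Aichinger and Hauser \cite[Corollary 2.2]{staircases}. To conclude that a basis is reduced, those results assume that it has no redundant element, so they do not give (2). In related earlier work, M\'esz\'aros and R\'onyai \cite{shattering} used Gr\"obner bases made of pseudo-monomials and the relations $x_i^2-x_i$ to study shattering-extremal set systems.

The only proof of the full theorem that we know of is the original one, and most of its effort goes into (2). It attaches a hypercube to each pseudo-monomial, characterizes divisibility by intersections of hypercubes, and then counts vertices modulo~2.

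Our aim is to prove the theorem without this apparatus. Dividing a pseudo-monomial $f$ by pseudo-monomials never introduces a new variable. If the remainder is zero, then one of the pseudo-monomials used is nonzero at a point where $f$ is nonzero, and that one must be a factor of~$f$. This gives (2). For completeness we also prove (1), by a standard argument with remainders.

Section~\ref{sec:background} fixes definitions and recalls the division algorithm. Section~\ref{sec:main} contains the proof of the theorem (Theorem~\ref{thm:main}) and a comparison with the original proof. Section~\ref{sec:general}, which is not needed for the theorem, applies the same idea to arbitrary codes. We close with a discussion in Section~\ref{sec:discussion}.

\section{Background}\label{sec:background}

Our terminology is that of \cite{neural_ring, GB-neural}. All polynomials and ideals are in $\biring$. We write $[n]:=\{1,\dots,n\}$, and $x_\sigma:=\prod_{i\in\sigma}x_i$ for $\sigma\subseteq[n]$.

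\subsection{Neural ideals and canonical forms}

A {\bf neural code} is a subset $C\subseteq\{0,1\}^n$. Each pair of disjoint sets $\sigma,\tau\subseteq[n]$ determines a {\bf pseudo-monomial}
\[
f~=~x_\sigma\prod_{j\in\tau}(1+x_j)~.
\]
For instance, given $v\in\{0,1\}^n$, the pseudo-monomial $\rho_v:=\prod_{i=1}^n(1+v_i+x_i)$ equals $1$ at $v$ and vanishes on the rest of $\{0,1\}^n$. A pseudo-monomial in an ideal $J$ is {\bf minimal} if no other pseudo-monomial in $J$ divides it.

\begin{definition}
The {\bf neural ideal} of a code $C$ is $J_C:=\langle \rho_v \mid v\notin C\rangle$. Its minimal pseudo-monomials form the {\bf canonical form}, $\CF(J_C)$.
\end{definition}

\subsection{Gr\"obner bases and division}

Fix a monomial ordering $<$, and let $\LT_<(p)$ denote the leading term of a nonzero polynomial $p$.

\begin{definition}
A finite set $G$ of nonzero elements of an ideal $J$ is a {\bf Gr\"obner basis} of $J$ if, for each nonzero $p\in J$, some $\LT_<(g)$ with $g\in G$ divides $\LT_<(p)$. It is {\bf reduced} if $\LT_<(g)$ divides no term of $f$ whenever $f,g\in G$ are distinct.
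\end{definition}

Over $\mathbb{F}_2$, no condition on leading coefficients is needed. An ideal has exactly one reduced Gr\"obner basis for each ordering \cite[Chapter 2, \S7]{CLO}, and the union of these bases is {\bf the universal Gr\"obner basis}. Any set that is a Gr\"obner basis for all orderings is called {\bf a universal Gr\"obner basis}.

To {\bf divide} $p$ by $G$, start with $q=p$ and repeat the following step until $q=0$. If $\LT_<(q)=m\,\LT_<(g)$ for a monomial $m$ and some $g\in G$, subtract $mg$ from $q$; otherwise, move $\LT_<(q)$ from $q$ to the remainder. The leading term of $q$ drops each time, so the process ends with
\[
p~=~m_1g_1+\dots+m_tg_t+r~,
\]
where $g_k\in G$, and no term of the remainder $r$ is divisible by any $\LT_<(g)$ with $g\in G$. We use the textbook criterion \cite[Chapter 2, \S6]{CLO}: {\em a finite set $G\subseteq J\setminus\{0\}$ is a Gr\"obner basis of $J$ exactly when every $p\in J$ leaves remainder $0$.} (If $G$ is a Gr\"obner basis, then $q$ stays in $J$ and no term is ever moved. If it is not, then some $p\in J$ has its leading term moved at the first step.)

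Finally, expanding the product shows:
\begin{equation}\label{eq:top}
\text{every term of } f=x_\sigma\prod_{j\in\tau}(1+x_j) \text{ divides its term } x_{\sigma\cup\tau}~.
\end{equation}
So $x_{\sigma\cup\tau}$ is the leading term of $f$ for every ordering, and we denote it simply by $\LT(f)$.

\section{Main Result}\label{sec:main}

Here is the theorem that we set out to prove.

\begin{thm}[Garcia {\em et al.}\ {\cite[Theorem 3.1]{GB-neural}}]\label{thm:main}
Let $C$ be a neural code, and suppose that $\CF(J_C)$ is a Gr\"obner basis of $J_C$ for some monomial ordering. Then $\CF(J_C)$ is the reduced Gr\"obner basis of $J_C$ for every monomial ordering, and hence is the universal Gr\"obner basis of $J_C$.
\end{thm}

We deduce it in Section~\ref{sec:proof} from two lemmas.

\subsection{Gr\"obner bases that consist of pseudo-monomials}

In both lemmas, $G$ is a set of pseudo-monomials that is a Gr\"obner basis of an ideal $J$ for some ordering $<$.

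\begin{lemma}\label{lem:order}
The set $G$ is a Gr\"obner basis of $J$ for every monomial ordering.
\end{lemma}

\begin{proof}
Divide $p\in J$ by $G$, using any ordering. The remainder $r$ lies in $J$ and has no term divisible by any $\LT(g)$ with $g\in G$. If $r$ were nonzero, then $\LT_<(r)$ would be such a term. So $r=0$.
\end{proof}

\begin{lemma}\label{lem:evaluate}
The set $G$ contains every minimal pseudo-monomial of $J$.
\end{lemma}

\begin{proof}
Let $f=x_\sigma\prod_{j\in\tau}(1+x_j)$ be a minimal pseudo-monomial of $J$. Division by $G$ gives
\begin{equation}\label{eq:sum}
f~=~m_1g_1+\dots+m_tg_t~.
\end{equation}
No step of the division introduces a new variable, because by \eqref{eq:top} every variable of $m_kg_k$ occurs in the term $m_k\LT(g_k)$ that is being cancelled. So each $g_k$ involves only variables of $f$.

Evaluate \eqref{eq:sum} at the point $v$ with $v_i=1$ for $i\in\sigma$ and $v_i=0$ otherwise. As $f(v)=1$, some $g_k=x_\alpha\prod_{j\in\beta}(1+x_j)$ is nonzero at $v$, which means that $\alpha\subseteq\sigma$ and $\beta\cap\sigma=\emptyset$. Since $\beta\subseteq\sigma\cup\tau$, we get $\beta\subseteq\tau$. Thus $g_k$ divides $f$, and minimality gives $f=g_k\in G$.
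\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Take any ordering. By Lemma~\ref{lem:order}, $\CF(J_C)$ is a Gr\"obner basis for it. Suppose that $\LT(g)$ divides a term of $f$ for distinct $f,g\in\CF(J_C)$. Then $\LT(g)$ divides $\LT(f)$ by \eqref{eq:top}, so $\CF(J_C)\setminus\{f\}$ is still a Gr\"obner basis. This contradicts Lemma~\ref{lem:evaluate}. Hence $\CF(J_C)$ is reduced.
\end{proof}

\begin{remark}\label{rem:compare}
The split into two statements and the final deletion of $f$ come from \cite{GB-neural}. What changes is how the two statements are proved.

Lemma~\ref{lem:order} replaces \cite[Proposition 3.3]{GB-neural}, whose proof divides in the old ordering and then compares all the summands in the new one. Dividing in the new ordering leaves only the remainder to inspect. We claim no novelty for this step.

Lemma~\ref{lem:evaluate} replaces Sections 3.1 and 3.2 of \cite{GB-neural}. There, each summand in \eqref{eq:sum} is first shown to be a pseudo-monomial, so that its terms form a hypercube. A parity count finds a summand with an odd number of terms supported in $\sigma$. That number is $1$, because a nonempty intersection of hypercubes has size a power of $2$. A separate criterion \cite[Lemma 3.7]{GB-neural} then converts this into divisibility. Our starting point was that the parity being counted is the value of the summand at~$v$. This value can be read from the factored form of $g_k$, so there is no need for the hypercubes, their intersections, the divisibility criterion, or the fact that the summands are pseudo-monomials.

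The two ideas in Lemma~\ref{lem:evaluate} are familiar separately. Pseudo-monomials serve as indicator functions in \cite{neural_ring}. Restricting a Gr\"obner basis to a subset of the variables is the idea of elimination \cite[Chapter 3, \S1]{CLO}, which is applied to set systems in \cite[Section 5]{shattering}.
\end{remark}

\begin{example}
Lemma~\ref{lem:evaluate} fails if $G$ merely generates $J$. The code $C=\{000,100,110,111\}$ has canonical form $\{g_1,g_2,f\}$, where $g_1=x_2(1+x_1)$, $g_2=x_3(1+x_2)$, and $f=x_3(1+x_1)$. The first two generate $J_C$, because
\[
f~=~x_3\,g_1+(1+x_1)\,g_2~.
\]
Evaluating at $v=001$ picks out $g_2$, but $g_2$ involves the extra variable $x_2$ and does not divide $f$. The Gr\"obner hypothesis is what lets us avoid extra variables.
\end{example}

\subsection{The converse}

The accompanying equivalence in \cite{GB-neural} follows quickly.

\begin{thm}[{\cite[Theorem 3.12]{GB-neural}}]
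For a neural code $C$, let $\widehat{G}$ be the universal Gr\"obner basis of $J_C$. These conditions are equivalent:
\begin{enumerate}
\item $\CF(J_C)$ is a Gr\"obner basis of $J_C$ for some ordering,
\item $\CF(J_C)=\widehat{G}$, and
\item every element of $\widehat{G}$ is a pseudo-monomial.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:main} gives (1)$\Rightarrow$(2), and (2)$\Rightarrow$(3) holds by definition. Under (3), each $g\in\widehat{G}$ is a multiple of some $f\in\CF(J_C)$, and then $\LT(f)$ divides $\LT(g)$. This gives (1).
\end{proof}

\section{What if the canonical form is not a Gr\"obner basis?}\label{sec:general}

For any code, the pseudo-monomials in the universal Gr\"obner basis belong to the canonical form \cite[Proposition 3.11]{GB-neural}. Evaluation recovers the remaining elements too. Let $S(g)\subseteq[n]$ index the variables that occur in a polynomial $g$, and set $\rho_{v,S}:=\prod_{i\in S}(1+v_i+x_i)$ for $v\in\{0,1\}^n$ and $S\subseteq[n]$.

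\begin{prop}\label{prop:recover}
Let $C$ be a neural code, and let $G$ be a universal Gr\"obner basis of $J_C$. Then $\CF(J_C)$ is the set of minimal elements, under divisibility, of
\[
P~:=~\{\rho_{v,S(g)} \mid g\in G,~ v\in\{0,1\}^n,~ g(v)=1\}~.
\]
\end{prop}

\begin{proof}
As $P$ consists of pseudo-monomials, it is enough to show that $\CF(J_C)\subseteq P\subseteq J_C$.

Let $g\in G$ and $g(v)=1$. Since $x_i+(1+x_i)=1$, the polynomial $\rho_{v,S(g)}$ is the sum of the $\rho_w$ over all $w$ that agree with $v$ on $S(g)$. Each such $w$ has $g(w)=1$, so $w\notin C$, because every element of $J_C$ vanishes on $C$. Hence $P\subseteq J_C$.

Now let $f=\rho_{v,S}$ be in $\CF(J_C)$. Divide $f$ by $G$ in a lexicographic ordering whose smallest variables are those indexed by $S$. In this ordering, if the leading term of a polynomial involves only those variables, then so does the whole polynomial. As in Lemma~\ref{lem:evaluate}, we obtain $f=\sum_k m_kg_k$ with all $S(g_k)\subseteq S$, and $g_k(v)=1$ for some $k$. Then $\rho_{v,S(g_k)}$ lies in $P\subseteq J_C$ and divides $f$, so it equals~$f$.
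\end{proof}

\begin{example}
For $C=\{00,11\}$, the universal Gr\"obner basis of $J_C$ is $\{x_1+x_2,~x_1^2+x_1,~x_2^2+x_2\}$, which contains no pseudo-monomial. Its last two elements vanish on $\{0,1\}^2$. The first equals $1$ at $10$ and $01$, so $\CF(J_C)=\{x_1(1+x_2),~x_2(1+x_1)\}$.
\end{example}

\section{Discussion}\label{sec:discussion}

A minimal pseudo-monomial records a pattern that is forbidden on a certain set of neurons. A universal Gr\"obner basis must rule out that pattern by a polynomial in those neurons alone, and when that polynomial is a pseudo-monomial, minimality leaves only one choice for it. This accounts for both Theorem~\ref{thm:main} and Proposition~\ref{prop:recover}.

One motivation in \cite{GB-neural} was to compute canonical forms faster. We make no claim about running times, but Proposition~\ref{prop:recover} suggests two questions:
\begin{enumerate}
\item Its proof uses only lexicographic orderings. For a given code, how few of them are enough to recover the canonical form?
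\item Are there natural families of codes for which this way of computing the canonical form is faster than the existing algorithms?
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{staircases}
E.~Aichinger and N.~Hauser.
\newblock Finite point sets with invariant Gr\"obner staircases.
\newblock Preprint, arXiv:2612.36666, 2026.

\bibitem{CLO}
D.~Cox, J.~Little, and D.~O'Shea.
\newblock {\em Ideals, Varieties, and Algorithms}.
\newblock Springer, fourth edition, 2015.

\bibitem{neural_ring}
C.~Curto, V.~Itskov, A.~Veliz-Cuba, and N.~Youngs.
\newblock The neural ring: an algebraic tool for analyzing the intrinsic structure of neural codes.
\newblock {\em Bull. Math. Biol.}, 75(9):1571--1611, 2013.

\bibitem{small-fans}
E.~Dimitrova, Q.~He, L.~Robbiano, and B.~Stigler.
\newblock Small Gr\"obner fans of ideals of points.
\newblock {\em J. Algebra Appl.}, 19, 2020. arXiv:1704.03680.

\bibitem{GB-neural}
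R.~Garcia, L.~D. Garc\'{\i}a Puente, R.~Kruse, J.~Liu, D.~Miyata, E.~Petersen, K.~Phillipson, and A.~Shiu.
\newblock Gr\"obner bases of neural ideals.
\newblock {\em Internat. J. Algebra Comput.}, 28(4):553--571, 2018. arXiv:1612.05660.

\bibitem{shattering}
T.~M\'esz\'aros and L.~R\'onyai.
\newblock Shattering-extremal set systems of small VC-dimension.
\newblock {\em ISRN Combinatorics}, 2013. arXiv:1211.0732.

\end{thebibliography}

\end{document}
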